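# Componentwise convergence rates of Newton's method for full-rank analytic systems of equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence of individual components of Newton's iterates is examined for real-analytic systems whose Jacobian is non-singular at the root. No other non-degeneracy condition is imposed. It is shown that each component of the error or of the residual either vanishes after finitely many iterations or obeys a law of its own. After $k$ iterations its number of correct digits is at least $c\,k^d\rho^k$ from every nearby starting point, and exceeds $t\,k^d\rho^k$ only for a fraction $O(e^{-ct})$ of these points. Here $d\ge 0$ is an integer, $\rho\ge2$ is an algebraic integer, and a system of $n$ equations has at most $n$ such laws. Consequently, at any given late iteration, $p$ further steps square the error in any given component, except for a fraction of the starting points that is doubly exponentially small in $p$. The results extend, with $\rho>1$, to all analytic iterations whose derivative at the solution is nilpotent. The laws can fail for $C^\infty$ systems.

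**Key words.** nonlinear systems of equations, Newton's method, componentwise convergence, multi-step Q-rates, valuations

## 1. Introduction

Let $x^*$ be a root of the system

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ has Jacobian $J(x)$. We suppose that

**A1.** $J(x^*)$ is invertible, and

**A2.** $F$ is real-analytic near $x^*$.

The iterates

$$x^{k+1}=x^k-J(x^k)^{-1}F(x^k) \tag{1.2}$$

then converge Q-quadratically in norm from every nearby $x^0$ [15]. Gould, Orban, Sartenaer and Toint [10] observed that this says little about the progress of any one variable. For the system $x_i^2+x_{i+1}=0$, with cyclic indices, they found iterates in which each component repeatedly vanishes and reappears, and converges only at an $n$-step Q-rate. They then perturbed (1.2) so as to enforce a common componentwise Q-order, arbitrarily close to two.

We ask what the components do when (1.2) is left unchanged. They need not share the rate of the norm.

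*Example 1.1.* Consider the system

$$x_1+x_1^2=0,\qquad x_i+x_{i-1}x_i^2=0\quad(2\le i\le n). \tag{1.3}$$

If $x^0$ is small and has no zero component, then $-\log|x_i^k|=\Theta(k^{i-1}2^k)$ (see the Appendix). Thus no two components gain digits at comparable speeds. □

We prove that this form is universal. Let $g$ be analytic with $g(x^*)=0$, for instance $x_i-x_i^*$ or a component of $F$. Under **A1**–**A2**, either $g(x^k)$ is eventually zero for all nearby starting points, or

$$c\,k^d\rho^k\le-\log|g(x^k)|\le t\,k^d\rho^k \tag{1.4}$$

for large $k$, with a pair $(\rho,d)$ drawn from a list of at most $n$ pairs that depends on $F$ alone. The first inequality holds for every nearby $x^0$. For each $k$, the second holds outside a fraction $Ce^{-ct}$ of them (Theorem 3.1). Because the two bounds match, they yield multi-step Q-rates for every component, with the same kind of exception (Theorem 3.2). A weaker Q-type estimate holds for all nearby starting points (Theorem 3.3).

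Lower bounds on the R-orders of coupled sequences are classically obtained as spectral radii, once monomial error inequalities are given [16]. Exact rates have been studied in complex dynamics, beginning with Hubbard and Papadopol [11]. The closest result is that of Favre and Jonsson [7]. For a superattracting holomorphic iteration in two variables, with Jacobian determinant not identically zero, they show that $-\log\|x^k-x^*\|=\Theta(\rho^k)$ outside a pluripolar set, where $\rho$ is a quadratic integer. Refinements, all in dimension two, appear in [1,5,9,18]. These works treat the norm, or special triangular maps. The norm reveals only the slowest law in our list, and most of our effort goes into the others. The idea of seeking a fixed point among valuations is taken from [7].

A superscript on $x$ is an iteration index, and $\|x\|$ is the maximum norm. The letters $c$ and $C$ denote positive constants, which may change from line to line but never depend on $k$. We write $a_k=\Theta(b_k)$ if $cb_k\le a_k\le Cb_k$ for large $k$. A *weak Perron number* is a real algebraic integer $\lambda\ge1$ whose conjugates all have modulus at most $\lambda$.

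In §2 we set up the problem and state the published tools that we use. The rates are established in §3 and applied in §4. The limits of the results are discussed in §5, a family of examples is worked out in §6, and §7 concludes.

## 2. An algebraic description of the iteration

We study any iteration $x^{k+1}=\Phi(x^k)$ for which

**A3.** $\Phi$ is real-analytic near $x^*$, $\Phi(x^*)=x^*$, and $\Phi'(x^*)$ is nilpotent.

Under **A1**–**A2**, iteration (1.2) satisfies **A3** with $\Phi'(x^*)=0$.

Let $B$ be the open unit polydisc of $\mathbb C^n$. After a real affine change of variables, $x^*=0$ and $\Phi$ is holomorphic on $2B$, with $\|\Phi(x)\|\le\frac12\|x\|$. This change is harmless because $g$ is arbitrary. Starting points are taken in $\mathcal U=\frac12B\cap\mathbb R^n$, and $\operatorname{Prob}$ denotes normalized Lebesgue measure on $\mathcal U$.

Let $R$ be the ring of functions holomorphic near $\overline B$, and $\mathfrak m$ the ideal of those vanishing at $0$. Define

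$$\sigma h=h\circ\Phi,\qquad\text{so that}\qquad h(x^k)=(\sigma^kh)(x^0).$$

A prime ideal $P\subseteq\mathfrak m$ is *invariant* if $\sigma^{-1}(P)=P$. Its zero set $W(P)\subseteq B$ is then mapped into itself by $\Phi$.

The ring $R$ is Noetherian [8]. It is regular and excellent of dimension $n$, and satisfies the Jacobian criterion: a regular system of parameters of $R_P$ has a Jacobian of full rank modulo $P$ [14, §40]. Hence the order function of the local ring $R_P$ is

$$\operatorname{ord}_P(h)=\min\{|\alpha| : \partial^\alpha h\notin PR_P\}. \tag{2.1}$$

We write $\operatorname{ord}$ for $\operatorname{ord}_{\mathfrak m}$, the order of vanishing at $0$. Thus $\operatorname{ord}\ge\operatorname{ord}_P$ on $R$, and the Schwarz lemma gives

$$|h(x)|\le\|x\|^{\operatorname{ord}h}\sup_B|h|\qquad(x\in B). \tag{2.2}$$

At a point of $B$, the localization of $R$ and the ring of holomorphic germs have the same completion. In particular, an element of $R\setminus P$ is nonzero on a dense subset of $W(P)$.

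Let $A$ be a Noetherian local domain with maximal ideal $\mathfrak p$ and residue field $K$. A *valuation* is a map $w:A\to[0,\infty]$ with $w(0)=\infty$, $w(1)=0$,

$$w(ab)=w(a)+w(b),\qquad w(a+b)\ge\min(w(a),w(b)).$$

Its value on an ideal is the least value of an element. It is *normalized* if $w(\mathfrak p)=1$, and *finite* if only $0$ has infinite value. The graded ring

$$\operatorname{gr}_w=\bigoplus_{t\ge0}\{w\ge t\}/\{w>t\}$$

is a domain. If $w(h)<\infty$, the class of $h$ in degree $w(h)$ is its *initial form* $\operatorname{in}_wh$. For normalized $w$ and integers $D\ge1$,

$$\dim_K(\operatorname{gr}_w)_{\le D}\le\operatorname{length}(A/\mathfrak p^{D+1})\le CD^{\dim A}. \tag{2.3}$$

So $\operatorname{gr}_w$ has transcendence degree at most $\dim A$ over $K$.

We use five known facts. In the first three, all rings are excellent and contain $\mathbb Q$.

**F1** (monomial valuations; [17], [12, §§3–4]). Let $A$ be the localization of a domain $A_0$ at a nonzero prime. Fix finitely many nonzero ideals of $A_0$, including this prime. There is a projective birational morphism $\pi:Y\to\operatorname{Spec}A_0$, with $Y$ regular, on which these ideals define divisors supported on a simple normal crossing divisor.

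Let $w$ be a finite normalized valuation of $A$. Let $z_1,\dots,z_r$ define the components of this divisor through the centre of $w$, and let $Z$ be the component of their intersection that contains the centre. Giving $z_j$ the weight $\omega_j=w(z_j)>0$ at the generic point of $Z$ defines a *monomial valuation* $w^\flat$. It satisfies $w^\flat\le w$ on $A$, with equality on the chosen ideals. Its values on nonzero elements lie in $\sum_j\mathbb N\omega_j$. Its graded ring is a subring of $\kappa(Z)[z]$, where $\kappa(Z)$ is the function field of $Z$, and has transcendence degree $\dim A$ over $K$.

**F2** ([12, §4]). Suppose that $A_0=A$ is regular and the chosen ideals are $\mathfrak p$-primary. The divisor may then be taken to be the closed fibre. The valuations $w^\flat$ form a compact polyhedron $\mathcal P$, and $w\mapsto w^\flat$ is continuous for the topology of pointwise convergence.

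**F3** (uniform approximation). Let $A$ be regular, $v$ a normalized monomial valuation, and $0<\eta<1$. There is a finite set $\mathcal E\subset A$ such that every valuation with $w\ge v$ on $\mathcal E$ satisfies $w\ge(1-\eta)v$ on $A$.

Indeed, the ideals $\mathfrak a_m=\{v\ge m\}$ satisfy $\mathfrak a_{ml}\subseteq\mathfrak a_{m-C}^{\,l}$ for all $m,l$; see [6, Theorem A], and [12, §6 and Appendix A] for excellent rings. Let $\mathcal E$ generate $\mathfrak a_{m-C}$, with $m\ge C/\eta$, and apply the inclusion to high powers of an element.

**F4** (Cartan–Remez inequality; see [4]). Let $\mathcal D\subset\mathbb C^l$ be a polydisc and $\mathcal D_0$ a relatively compact open subset. Let $\nu$ be normalized Lebesgue measure on a relatively compact open subset of $\mathcal D$ or of $\mathcal D\cap\mathbb R^l$. If $H$ is holomorphic on $\mathcal D$, $|H|\le1$ and $\sup_{\mathcal D_0}|H|\ge e^{-b}$ with $b>0$, then

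$$\nu\{|H|\le e^{-tb}\}\le Ce^{-ct}\qquad(t>0),$$

with constants independent of $H$, $b$ and $t$.

**F5** ([13]). For a complex polynomial $a$ of degree at most $D$, let $\|a\|$ be the sum of the moduli of its coefficients. Its mean over the unit torus satisfies

$$\log\|a\|-CD\le\int\log|a|\le\log\|a\|.$$

Also, $\sup_\Omega|a|\ge e^{-CD}\|a\|$ on any fixed nonempty open set $\Omega$, by Cauchy's inequalities.

## 3. Componentwise local convergence

We shall construct a decreasing chain of invariant primes, one for each law. Lemmas 3.1–3.5 describe the passage from one prime to the next.

Fix an invariant prime $P$ that is not annihilated by any power of $\sigma$. Put $A=R_P$ and $N=\dim A$, and let $\mathfrak p$ and $K$ be as in §2. Then $\sigma$ extends to a local endomorphism of $A$. For a normalized valuation $w$ of $A$ and $t\ge1$, define

$$w_{[t]}(h)=\min_\alpha\{w(\partial^\alpha h)+t|\alpha|\}.$$

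This is Berkovich's deformation [3, §6.1]. It is a finite valuation, by Gauss's lemma applied to the Taylor series of $h$. It is monotone in $w$, and (2.1) gives

$$\operatorname{ord}_P\le w_{[t]}\le\min(w,\,t\operatorname{ord}_P),\qquad\min(w_{[t]},t)=\min(w,t). \tag{3.1}$$

Our first lemma attaches an order to $P$.

**Lemma 3.1.** *There are an integer $M$, a weak Perron number $\lambda$, a normalized monomial valuation $v$ of $A$ and an element $a\in\mathfrak p$ such that the valuations $v_j=\lambda^{-j}v\circ\sigma^j$ satisfy*

$$v\le(v_1)_{[M]}\qquad\text{and}\qquad v_j(a)=1\quad\text{for all }j\ge0. \tag{3.2}$$

*Proof.* Let $I_j\ne0$ be the ideal of $A$ generated by $\sigma^j(P)$. These ideals decrease. Put $\kappa=\operatorname{ord}_P(I_{N+1})$ and choose $M>\kappa^N$. Apply **F2** to the ideals $I_j+\mathfrak p^M$, $0\le j\le N$.

For $v\in\mathcal P$, set $\lambda=v(I_1)\in[1,\infty)$ and $w=\lambda^{-1}v\circ\sigma$, and define

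$$T_t(v)=(w_{[t]})^\flat\qquad(1\le t\le M).$$

Only indices with $|\alpha|\le\operatorname{ord}_Ph$ matter in $w_{[t]}(h)$, so $T_t(v)$ is continuous in $(v,t)$. By (3.1), $w_{[1]}=\operatorname{ord}_P$, and $T_1$ is constant. Therefore $T_M$ has Lefschetz number one, and has a fixed point $v$.

By **F1** and (3.1), $v\le w_{[M]}\le\min(w,M\operatorname{ord}_P)$. Equality on the chosen ideals reads

$$\min(v(I_j),M)=\min(\lambda^{-1}v(I_{j+1}),M)\qquad(0\le j\le N). \tag{3.3}$$

Suppose that $j\le N$ is the first index with $v(I_j)\ge M$. Then (3.3) gives $v(I_j)=\lambda^j$ and $\lambda M\le v(I_{j+1})\le M\kappa$. Hence $M\le\lambda^j\le\kappa^N$, a contradiction. It follows from (3.3) that $v(I_N)=\lambda^N$.

Choose $a\in P$ with $v(\sigma^Na)=\lambda^N$. Since $v\circ\sigma\ge\lambda v$, we have $v(a)=1$. For the same reason, $\sigma$ induces a ring endomorphism $\bar\sigma$ of $\operatorname{gr}_v$ that multiplies degrees by $\lambda$. The kernels of its powers form an increasing chain of primes, which is stationary once two consecutive terms agree. The Krull dimension of $\operatorname{gr}_v$ is at most its transcendence degree, hence at most $N$. So $\ker\bar\sigma^j=\ker\bar\sigma^N$ for $j\ge N$. As $\bar\sigma^N(\operatorname{in}_va)\ne0$, we obtain $v(\sigma^ja)=\lambda^j$ for all $j$.

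By **F1**, $\lambda^j=\sum_in_{ji}\omega_i$ with $n_{ji}\in\mathbb N$. Thus $\mathbb Z[\lambda]$ is a finitely generated group, and $\lambda$ is an algebraic integer. Extend any embedding of $\mathbb Q(\lambda)$ in $\mathbb C$ to a $\mathbb Q$-linear map $\tau$ on $\sum_i\mathbb Q\omega_i$. Then $|\tau\lambda|^j\le\sum_in_{ji}|\tau\omega_i|\le C\lambda^j$ for all $j$, whence $|\tau\lambda|\le\lambda$. ∎

By (3.1) and (3.2), $\operatorname{ord}_P\le v\le M\operatorname{ord}_P$, and the $v_j$ increase to a normalized valuation $v_\infty$ with $v_\infty\circ\sigma=\lambda v_\infty$. Therefore

$$P'=\{h\in R:v_\infty(h)=\infty\}=\{h\in R:\lambda^{-j}\operatorname{ord}_P(\sigma^jh)\to\infty\} \tag{3.4}$$

is an invariant prime strictly contained in $P$. Put $N'=\dim A/P'A$. The initial forms of $\sigma^ja$ for $v_\infty$, with $0\le j<\deg\lambda$, have rationally independent degrees. They are therefore algebraically independent over $K$, and

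$$\deg\lambda\le N'=\operatorname{height}P-\operatorname{height}P'. \tag{3.5}$$

The next lemma is the source of the factors $k^d$.

**Lemma 3.2.** *For all sufficiently large $j$, we have $v_j\ge v+\operatorname{ord}_{P'}$ on $R$.*

*Proof.* We may assume that $P'\ne0$. Let $y=(y_1,\dots,y_l)$, with $y_i\in P'$, be a regular system of parameters of $R_{P'}$. Let $\delta_1\notin P'$ be an $l\times l$ minor of its Jacobian, and choose $\delta_2\in R\setminus P'$ with $\delta_2P'\subseteq(y)$. Write $w=v_j$, and let the value of a vector be the least value of its entries. As $j$ grows, $w(y)\to\infty$, whereas $w(\delta_1)$ and $w(\delta_2)$ remain bounded.

Let $\mathbb F$ be the completion, for $w$, of the fraction field of $A/\{w=\infty\}$. For $z\in\mathbb F^n$ with $w(z)>0$, the formula

$$\tau_z(h)=\sum_\alpha\frac{\partial^\alpha h}{\alpha!}z^\alpha$$

defines a ring homomorphism $R\to\mathbb F$. For large $j$ we have $w(y)>2w(\delta_1)$. Hensel's lemma, in the $l$ variables of the minor, then provides $z$ with $\tau_z(y)=0$ and

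$$w(z)\ge w(y)-w(\delta_1)>\max(M+1,w(\delta_2)).$$

Thus $\tau_z(\delta_2)\ne0$, and so $\tau_z(P')=0$. Every nonzero $h\in P'$ consequently satisfies

$$w(h)\ge\min_{\alpha\ne0}\{w(\partial^\alpha h)+|\alpha|w(z)\}>w_{[M+1]}(h). \tag{3.6}$$

Now let $h\in R$ be nonzero, and let $\alpha$ attain the minimum defining $w_{[M+1]}(h)$. Minimality implies $w(\partial^\alpha h)=w_{[M+1]}(\partial^\alpha h)<\infty$. By (3.6), $\partial^\alpha h\notin P'$, so that $|\alpha|\ge\operatorname{ord}_{P'}h$. Using $w\ge v_1$ and (3.2), we conclude that

$$w(h)\ge w_{[M+1]}(h)\ge w_{[M]}(h)+|\alpha|\ge v(h)+\operatorname{ord}_{P'}(h).\qquad∎$$

We must also show that functions outside $P'$ do not become too small. Orders of vanishing are not enough for this, because the leading coefficients of $\sigma^kh$ might be tiny. We first describe these coefficients by algebraic equations of controlled degree. Note that $\sigma$ acts injectively on $\operatorname{gr}_{v_\infty}$, and hence on its fraction field, with $\sigma K\subseteq K$.

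**Lemma 3.3.** *Let $h\in P\setminus P'$. After replacing $h$ by a suitable $\sigma^{j_0}h$, there are an integer $e\ge1$ and a monomial valuation $u$, obtained from **F1** with $A_0=R/P'$ and normalized at $P$, with the following properties. Write $\xi_j$ and $\zeta_j$ for the initial forms of $\sigma^jh$ with respect to $v_\infty$ and $u$.*

*(i) Any $e$ consecutive $\xi_j$ form a transcendence basis of $K(\xi_0,\xi_1,\dots)$ over $K$.*

*(ii) The assignment $\zeta_j\mapsto\xi_j$ is an isomorphism between the graded $K$-algebras that these elements generate.*

*(iii) The irreducible polynomial $G_k\in K[X,t_0,\dots,t_{e-1}]$ with $G_k(\xi_k;\xi_0,\dots,\xi_{e-1})=0$ has degree at most $C$ in $X$ and at most $C\lambda^k$ in $t$.*

*Proof.* (i) The transcendence degree of $K(\xi_j,\xi_{j+1},\dots)$ is finite and nonincreasing in $j$. It is positive because $\xi_j$ has positive degree. After a shift of indices it has a constant value $e$. For any $j$, let $e'$ be least such that $\xi_{j+e'}$ is algebraic over $K(\xi_j,\dots,\xi_{j+e'-1})$. Applying $\sigma$ repeatedly shows that all later terms are algebraic over this field. Hence $e'=e$.

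(ii) Lift a homogeneous equation for $\xi_e$ over $K[\xi_0,\dots,\xi_{e-1}]$, of degree $q$ say. This gives an element of $A$ of the form

$$\varepsilon=\sum_lc_l(\sigma^eh)^l,\qquad v_\infty(\varepsilon)>q.$$

The sum is nonempty, and each term has $v_\infty$-value $q$. Each $c_l$ is a sum of monomials in $h,\dots,\sigma^{e-1}h$ with unit coefficients, all having the same $v_\infty$-value as $c_l$. Applying $\sigma$ preserves these properties, with $\lambda q$ in place of $q$. Since $v_j(\varepsilon)\to v_\infty(\varepsilon)$, a further shift ensures that $(1-\eta)v(\varepsilon)>q$ for some $\eta\in(0,1)$.

Take $\mathcal E$ from **F3**. By **F1**, there is a monomial valuation $u=v_\infty^\flat\le v_\infty$ of $A/P'A$ that agrees with $v_\infty$ on $\mathcal E$ and on $h,\dots,\sigma^{e-1}h$. Regarded as a valuation of $A$, it satisfies $u\ge(1-\eta)v$. Therefore

$$u(\sigma^j\varepsilon)>\lambda^jq\qquad\text{for all }j\ge0. \tag{3.7}$$

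The inequality $u\le v_\infty$ induces a graded homomorphism $\theta:\operatorname{gr}_u\to\operatorname{gr}_{v_\infty}$. It sends $\operatorname{in}_ub$ to $\operatorname{in}_{v_\infty}b$ if $u(b)=v_\infty(b)$, and to zero otherwise. Let $S$ be the ring of elements of $\operatorname{gr}_u$ that are algebraic over $K(\zeta_0,\dots,\zeta_{e-1})$. By (i), $\theta$ is injective on $K[\zeta_0,\dots,\zeta_{e-1}]$. Every nonzero element of $S$ divides a nonzero element of this polynomial ring, so $\theta$ is injective on $S$.

It remains to prove that every $\zeta_j$ lies in $S$. Suppose that $\zeta_j,\dots,\zeta_{j+e-1}\in S$. Then $u$ and $v_\infty$ agree on the monomials of $\sigma^jc_l$. As $u\le v_\infty$, they agree on $\sigma^jc_l$ too, and $\operatorname{in}_u(\sigma^jc_l)\in S$. Each term of

$$\sigma^j\varepsilon=\sum_l(\sigma^jc_l)(\sigma^{j+e}h)^l$$

has $u$-value at most $\lambda^jq$. By (3.7), the initial forms of the terms of least value sum to zero. This is a nontrivial equation for $\zeta_{j+e}$ over $S$, so $\zeta_{j+e}\in S$.

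(iii) By **F1**, we can extend $\zeta_0,\dots,\zeta_{e-1}$ to a homogeneous transcendence basis $y_1,\dots,y_{N'}$ of $\operatorname{gr}_u$. Put $D=\lceil\lambda^k\rceil$, and consider the monomials

$$\zeta_k^iy^\alpha,\qquad0\le i\le m,\quad0\le\alpha_l<mD.$$

There are $(m+1)(mD)^{N'}$ of them, all of degree at most $CmD$. By (2.3), they span a space of dimension at most $C'(mD)^{N'}$, where $C'$ is independent of $m$ and $k$. For a fixed $m\ge C'$, they are linearly dependent. The added basis elements are algebraically independent over $K(\zeta_0,\dots,\zeta_{e-1},\zeta_k)$. Extracting a coefficient therefore gives a nontrivial relation in which they do not occur. By (ii), $G_k$ divides this relation, which proves the bounds. ∎

We next estimate the roots of these equations. Let $G=\sum_{i\le m}a_i(t)X^i$ be a complex polynomial that involves $X$, with $a_0\ne0$ and $\deg a_i\le D$, where $D\ge1$. Put

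$$\mu(G)=\min_{i\ge1,\ a_i\ne0}\frac1i\log\frac{\|a_0\|}{\|a_i\|},\qquad\beta_G(t)=\frac{|a_0(t)|}{\|a_0\|\max(1,\|t\|)^D}\le1.$$

When $a_0(t)\ne0$, the least modulus $\varrho_G(t)$ of a root of $G(\cdot\,;t)$ lies between $\frac12$ and $m$ times $\min_{i\ge1}|a_0(t)/a_i(t)|^{1/i}$. Together with **F5**, this gives

$$\log\varrho_G(t)\ge\mu(G)+\log\beta_G(t)-\log2,\qquad\int\log\varrho_G\le\mu(G)+CD. \tag{3.8}$$

Here and in the next proof, integrals are means over unit tori.

Call $x\in W(P)$ *general* if it avoids the zero set of a suitable element of $R\setminus P$, which may depend on $k$. General points are dense. Since $P$ is invariant, we may also require that $\Phi(x),\dots,\Phi^k(x)$ be general. Let $G_k|_x$ be the complex polynomial obtained by evaluating the coefficients of $G_k$ at such a point. Its constant term in $X$ is nonzero, because $G_k$ is irreducible and $\xi_k\ne0$.

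**Lemma 3.4.** *In the setting of Lemma 3.3, there is $\delta\in R\setminus P$ such that, with $\Lambda=1+\big|\log|\delta|\big|$,*

$$\mu(G_k|_x)\ge-C\sum_{j<k}\lambda^{k-j}\Lambda(\Phi^j(x)) \tag{3.9}$$

*for every $k$ and general $x\in W(P)$. The constant does not depend on $x$.*

*Proof.* Write $t=(t_0,t')$ and $Q(t,z)=G_e(z;t)=\sum_jt_0^jQ_j(t',z)$. Let $m$ be the degree of $Q$ in $z$, $q(t)$ its leading coefficient, and $z_1(t),\dots,z_m(t)$ its roots.

By Lemma 3.3(i), the irreducible polynomial $Q$ involves $t_0$. Hence the $Q_j$ have no common factor in $K(t')[z]$, and neither have the polynomials $z^mQ_j(t',1/z)$. Bézout's identity gives a nonzero $\Delta\in K[t']$ that is a combination, over $K[t',z]$, of each of these two families. Let $\delta$ be the product of the numerators and denominators of all nonzero coefficients in $Q$ and in these two identities. Elements of $R$ are bounded on $B$, so each such coefficient has modulus between $e^{-C\Lambda(x)}$ and $e^{C\Lambda(x)}$ at $x$.

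Evaluate all coefficients at a general $x$. Use the first identity when $|\alpha|\le1$ and the second when $|\alpha|>1$. For $t'$ on the torus and $\alpha\in\mathbb C$, we obtain

$$\sum_j|Q_j(t',\alpha)|\ge e^{-C\Lambda(x)}|\Delta(t')|\max(1,|\alpha|)^m. \tag{3.10}$$

Let $a(t',z)\ne0$ be a complex polynomial of degree at most $D$. As a polynomial in $z$, let it have degree $D'$, leading coefficient $a_*(t')$ and roots $\alpha_i(t')$. For almost every $t$,

$$|q(t)|^{D'}\prod_l|a(t',z_l(t))|=|a_*(t')|^m\prod_i|Q(t,\alpha_i(t'))|.$$

Take logarithms and integrate in $t_0$, using **F5** and (3.10). Then integrate in $t'$, using Jensen's formula for $a$. The result is

$$\int\sum_l\log|a(t',z_l(t))|\ge m\int\log|a|-CD\Lambda(x).$$

Jensen's formula also gives $\int\sum_l\log^+|z_l|=\int\log|Q|-\int\log|q|\le C\Lambda(x)$. Apply these two estimates and **F5** to the constant term of $G=G_k|_{\Phi(x)}$, with $D=C\lambda^k$:

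$$\int\sum_l\log\beta_G(t',z_l(t))\ge-C\lambda^k\Lambda(x). \tag{3.11}$$

Applying $\sigma$ to the equation of $\xi_k$ gives $(\sigma G_k)(\xi_{k+1};\xi_1,\dots,\xi_e)=0$. Therefore $G_{k+1}$ divides $\prod_l(\sigma G_k)(X;t',z_l(t))$ in $K(t)[X]$. Since $(\sigma G_k)|_x=G$, for almost every $t$ each root of $G_{k+1}|_x(\cdot\,;t)$ is a root of some $G(\cdot\,;t',z_l(t))$. The first part of (3.8) and $\beta_G\le1$ yield

$$\log\varrho_{G_{k+1}|_x}(t)\ge\mu(G)+\sum_l\log\beta_G(t',z_l(t))-\log2.$$

Integrating, and using (3.11) and the second part of (3.8), we find

$$\mu(G_{k+1}|_x)\ge\mu(G_k|_{\Phi(x)})-C\lambda^k\Lambda(x).$$

As $G_0=X-t_0$ has $\mu=0$, induction proves (3.9). ∎

Say that an invariant prime $P$ is *controlled* by a sequence $b_k\ge1$ if, for each $h\in R\setminus P$, there is a probability measure $\nu$ on $W(P)$ such that

$$\int\big|\log|\sigma^kh|\big|\,d\nu\le Cb_k\qquad\text{for all }k\ge0.$$

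**Lemma 3.5.** *If $P$ is controlled by $b_k$, then $P'$ is controlled by $b_k'=\sum_{j\le k}\lambda^{k-j}b_j$.*

*Proof.* Since $W(P)\subseteq W(P')$, only $h\in P\setminus P'$ need be treated. We may scale $h$ so that $|h|\le1$ on $B$. If a measure works for $\sigma^{j_0}h$, its image under $\Phi^{j_0}$ works for $h$. We may therefore adopt the setting of Lemma 3.3.

Let $\pi$, $Y$, $Z$ and $z=(z_1,\dots,z_r)$ be the data defining $u$. Shrink $Y$ to an affine open set on which $z$ generates the ideal of $Z$. Each $\zeta_k$ is then a polynomial in $z$ whose coefficients are regular on $Z$. By Lemma 3.3(i)–(ii), the morphism

$$\psi=(\pi,\zeta_0,\dots,\zeta_{e-1}):Z\times\mathbb A^r\to\operatorname{Spec}(R/P)\times\mathbb A^e$$

is dominant. It is thus smooth on a dense open set $V$. The projection of $V$ to $\operatorname{Spec}(R/P)$ contains the complement of the zero set of some element of $R\setminus P$. Include this element as a factor of the $\delta$ in Lemma 3.4.

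Let $\nu$ be a measure that controls $\delta$. Choose $\bar x$ in its support with $\delta(\bar x)\ne0$, and a complex point $(\bar y,\bar z)\in V$ above $\bar x$. For this $\bar y$, the admissible $\bar z$ form a nonempty Zariski-open set, so $\bar z$ may be taken arbitrarily small.

The complex points of $Y$ above $B$ form a complex manifold, since regularity is determined by completed local rings. The map $\pi$ sends this manifold into $W(P')$. Take coordinates $(y,z)$ on a polydisc $\mathcal D$ centred at $\bar y$, and arrange that $(\bar y,\bar z)\in\frac14\mathcal D$. Put $H_k=(\sigma^kh)\circ\pi$. Then $\zeta_k(y,z)$ is the part of least weight in the Taylor expansion of $H_k$ in $z$. Cauchy's inequalities give

$$|\zeta_k|\le2^r\sup_{\frac12\mathcal D}|H_k|\qquad\text{on }\tfrac14\mathcal D. \tag{3.12}$$

A smooth morphism is open on complex points. Hence $\psi(\frac14\mathcal D)$ contains $U\times\Omega$, where $U$ is a neighbourhood of $\bar x$ in $W(P)$ and $\Omega\subset\mathbb C^e$ is nonempty, open and bounded. Neither set depends on $k$.

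For general $x\in U$, **F5** provides $t\in\Omega$ with $\beta_{G_k|_x}(t)\ge e^{-C\lambda^k}$. Write $(x,t)=\psi(y,z)$ with $(y,z)\in\frac14\mathcal D$. Then $\zeta_k(y,z)$ is a root of $G_k|_x(\cdot\,;t)$. Combining (3.8), (3.9) and (3.12), we obtain

$$\log\sup_{\frac12\mathcal D}|H_k|\ge-C\sum_{j\le k}\lambda^{k-j}\Lambda(\Phi^j(x)).$$

By density and continuity this holds for all $x\in U$. Averaging over $U$ with respect to $\nu$ shows that the left-hand side is at least $-Cb_k'$. By **F4**, the mean of $\big|\log|H_k|\big|$ over $\frac12\mathcal D$ is at most $Cb_k'$. The image under $\pi$ of normalized Lebesgue measure on $\frac12\mathcal D$ is the required measure. ∎

We can now prove the main result.

**Theorem 3.1.** *Suppose that **A3** holds. There are $s\ge0$ weak Perron numbers*

$$1<\rho_1\le\dots\le\rho_s,\qquad\sum_{i=1}^s\deg\rho_i\le n,$$

*with the following property. Let $d_i$ be the number of indices $l<i$ with $\rho_l=\rho_i$, and let $g$ be analytic near $x^*$ with $g(x^*)=0$. Either $g\circ\Phi^k$ vanishes identically for all large $k$, or there are an index $i$ and constants $c$, $C$, $k_0$ such that, for all $k\ge k_0$,*

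*(i) $-\log|g(x^k)|\ge c\,k^{d_i}\rho_i^k$ for every $x^0\in\mathcal U$;*

*(ii) $\operatorname{Prob}\{-\log|g(x^k)|\ge t\,k^{d_i}\rho_i^k\}\le Ce^{-ct}$ for every $t>0$;*

*(iii) $c\,k^{d_i}\rho_i^k\le\operatorname{ord}(g\circ\Phi^k)\le C\,k^{d_i}\rho_i^k$.*

*For Newton's method under **A1**–**A2**, every $\rho_i$ is at least two.*

*Proof.* Start with $P_1=\mathfrak m$. As long as $P_i$ is not annihilated by a power of $\sigma$, let $\lambda_i$ and $v^{(i)}$ be given by Lemma 3.1, and put $P_{i+1}=P_i'$. By (3.5), the process stops at some $P_{s+1}$, and $\sum_i\deg\lambda_i\le n$.

Nilpotence of $\Phi'(0)$ gives $\sigma^n\mathfrak m\subseteq\mathfrak m^2$. If $s\ge1$, then (3.2) gives $\lambda_1^n\ge2$. If moreover $\Phi'(0)=0$, then $\lambda_1\ge2$.

For the moment, let $\rho_i=\max_{l\le i}\lambda_l$, let $d_i+1$ be the number of indices $l\le i$ attaining this maximum, and put $b_k^{(i)}=(k+1)^{d_i}\rho_i^k$. The convolution of the sequences $\lambda_1^k,\dots,\lambda_i^k$ is $\Theta(b_k^{(i)})$.

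Replacing $g$ by some $g\circ\Phi^j$ only shifts $k$. We may thus assume that $g$ is holomorphic on $2B$, with $|g|\le1$. If $g\in P_{s+1}$, the first alternative holds. Otherwise $g\in P_i\setminus P_{i+1}$ for exactly one $i\le s$.

By Lemma 3.2, there is an integer $m\ge1$ such that, for all $h\in R$,

$$v^{(l)}(\sigma^mh)\ge\lambda_l^mv^{(l)}(h)+c\,v^{(l+1)}(h)\quad(l<i),\qquad v^{(i)}(\sigma^mh)\ge\lambda_i^mv^{(i)}(h).$$

The matrix of this system is upper bidiagonal, and the $(1,i)$ entry of its $j$-th power is $\Theta(b^{(i)}_{mj})$. Also, $\operatorname{ord}(\sigma^kh)$ is nondecreasing in $k$ and at least $\operatorname{ord}_{P_i}h$. Since $v^{(l)}$ is comparable with $\operatorname{ord}_{P_l}$, it follows that

$$\operatorname{ord}(\sigma^kh)\ge c\,b_k^{(i)}\operatorname{ord}_{P_i}(h)\qquad(h\in R,\ k\ge0), \tag{3.13}$$

with $c$ independent of $h$. Taking $h=g$ gives the lower bound in (iii), and (2.2) then gives (i).

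The point mass at $0$ shows that $P_1$ is controlled by the constant sequence $1$. By Lemma 3.5 and $\lambda_1>1$, the prime $P_{i+1}$ is controlled by $b_k^{(i)}$. Hence

$$\sup_B|\sigma^kg|\ge\exp(-Cb_k^{(i)}).$$

Now **F4**, with $\mathcal D=2B$ and $\mathcal D_0=B$, proves (ii). Taking $t$ large in (ii) and using (2.2) proves the upper bound in (iii).

It remains to show that the $\lambda_i$ are nondecreasing, for then $\rho_i=\lambda_i$ and $d_i$ is as stated. Suppose that $i$ is the first index with $\lambda_{i+1}<\lambda_i$. Then $\rho_i=\lambda_i$ and $b^{(i+1)}=b^{(i)}$. For $h\in P_{i+1}\setminus P_{i+2}$, inequality (3.13) applied to $\sigma^jh$ and the upper bound just proved give

$$c\,b_k^{(i)}\operatorname{ord}_{P_i}(\sigma^jh)\le\operatorname{ord}(\sigma^{k+j}h)\le Cb^{(i)}_{k+j}.$$

Letting $k\to\infty$, we find $\operatorname{ord}_{P_i}(\sigma^jh)\le C\lambda_i^j$ for all $j$. This contradicts (3.4). ∎

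We call $(\rho_i,d_i)$ the *law* of $g$. The matching bounds now turn into Q-rates.

**Theorem 3.2.** *Suppose that **A3** holds and that $g$ has the law $(\rho,d)$. There are constants $c$, $C$, $k_0$ for which the following hold.*

*(i) For all $k\ge k_0$, all integers $p\ge1$ and all $q\ge1$,*

$$\operatorname{Prob}\big\{|g(x^{k+p})|>|g(x^k)|^q\big\}\le C\exp(-c\rho^p/q).$$

*(ii) For almost every $x^0\in\mathcal U$, and all $k$ beyond an index depending on $x^0$,*

$$c\,k^d\rho^k\le-\log|g(x^k)|\le C\,k^d\rho^k\log k$$

*and*

$$|g(x^{k+p})|\le|g(x^k)|^{c\rho^p/\log k}\qquad\text{for every }p\ge1.$$

*In particular, $g(x^k)$ has R-order exactly $\rho$ for almost every $x^0\in\mathcal U$.*

*Proof.* Put $L_k=-\log|g(x^k)|$ and $b_k=k^d\rho^k$. Theorem 3.1(i) gives $L_{k+p}\ge c\rho^pb_k$ on $\mathcal U$. The event in (i) therefore implies $L_k\ge c\rho^pb_k/q$, and Theorem 3.1(ii) bounds its probability.

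Next take $t=(2/c)\log k$ in Theorem 3.1(ii). The resulting probabilities are summable. By the Borel–Cantelli lemma, $L_k\le Cb_k\log k$ eventually, for almost every $x^0$. Together with the lower bound on $L_{k+p}$, this proves (ii). ∎

The orbits in [10] show that some starting points must be excluded from these upper bounds on $-\log|g(x^k)|$. There are no exclusions if the error is compared with several of its predecessors.

**Theorem 3.3.** *Suppose that **A3** holds and that $g$ is analytic near $x^*$ with $g(x^*)=0$. There are $p$ and $C$ such that, for every $x^0\in\mathcal U$ and all large $k$,*

$$|g(x^{k+p})|\le C\|x^k-x^*\|\max_{0\le j<p}|g(x^{k+j})|. \tag{3.14}$$

*Proof.* In the Noetherian ring of holomorphic germs at $0$, the ideal $I=(g,\sigma g,\sigma^2g,\dots)$ is generated by its first $p_0$ listed elements, for some $p_0$. By the Artin–Rees lemma [2, Chapter 10], $I\cap\mathfrak m^l\subseteq\mathfrak mI$ for some $l$. Since $\sigma^n\mathfrak m\subseteq\mathfrak m^2$, there is $p\ge p_0$ with $\sigma^pg\in\mathfrak m^l$. Thus $\sigma^pg=\sum_{j<p}a_j\sigma^jg$ with $a_j(0)=0$. Evaluate this identity at $x^k$. ∎

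## 4. Applications

One motivation in [10] is that only some variables may be of interest. Consider an equality-constrained optimization problem with analytic data, at a solution where the constraint gradients are independent and the second-order sufficient condition holds. The basic SQP method is Newton's method for the optimality conditions, and **A1**–**A2** hold. The results of §3 therefore apply separately to the error in each primal variable and each multiplier, to each constraint violation, and to the error in the objective value. Starting points are measured in the primal-dual space. The norm of any group of these errors satisfies parts (i) and (ii) of Theorem 3.1 with the slowest law in the group, unless all of them terminate.

Theorem 3.3 supports a stopping test that inspects a single variable. Take $g(x)=x_i-x_i^*$. Once $C\|x^k-x^*\|\le\frac12$, inequality (3.14) and the triangle inequality give

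$$|x_i^{k+p}-x_i^*|\le2C\|x^k-x^*\|\max_{0\le j<p}|x_i^{k+j}-x_i^{k+p}|.$$

So the error in a variable is asymptotically negligible compared with its own movement over the last $p$ iterations, from every starting point in $\mathcal U$. The window $p$ depends on the problem.

Assumption **A3** also covers methods with memory. For example, under **A1**–**A2**, replace $J(x^k)$ in (1.2) by the mean of $J$ over the segment from $x^{k-1}$ to $x^k$. This secant method is an analytic iteration in $(x^k,x^{k-1})$ with nilpotent derivative. It therefore has at most $2n$ laws, starting pairs being measured in $\mathbb R^{2n}$.

## 5. Discussion

Analyticity cannot be replaced by infinite differentiability. Let $\chi$ be smooth, bounded together with each of its derivatives, and equal to each of $0$ and $1$ on arbitrarily long intervals of the positive axis. For small $s\ne0$, put $\phi(s)=e^{-1/s^2}\chi(\log\log(1/|s|))$, and let $\phi(0)=0$. The system

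$$x_1+x_1^2=0,\qquad x_2-\phi(x_1)=0$$

is $C^\infty$ and satisfies **A1**. Its Newton iterates obey

$$x_2^{k+1}=\phi(x_1^k)+\phi'(x_1^k)(x_1^{k+1}-x_1^k).$$

For small $x_1^0\ne0$, the increments of $\log\log(1/|x_1^k|)$ tend to $\log2$. Hence $x_2^k$ vanishes over arbitrarily long runs of iterations, yet is nonzero infinitely often. It has no law, and (3.14) fails for every $p$.

The delay $p$ in Theorem 3.2 cannot be dispensed with, as §6 shows. The perturbed method of [10] thus keeps two advantages: it needs only a Lipschitz Jacobian, and it gives a one-step rate in the components that its perturbation controls.

Part (i) of Theorem 3.2 is uniform in $k$, but its exceptional set may change with $k$. Along almost every orbit, part (ii) shows that the error is squared within $O(\log\log k)$ steps. We have not proved that a fixed number of steps suffices for all large $k$ along almost every orbit. This would follow if the factor $\log k$ could be replaced by a constant depending on $x^0$.

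## 6. Examples

Example 1.1 attains both $s=n$ and the largest possible exponent $d=n-1$. To see that the bound on algebraic degrees is attained too, take $n\ge2$ and consider

$$x_i^{a_i}+x_{i+1}=0\qquad(1\le i\le n), \tag{6.1}$$

with cyclic indices and integers $a_i\ge2$. The Newton map satisfies

$$\Phi_{i+1}=(a_i-1)x_i^{a_i}-a_ix_i^{a_i-1}\Phi_i. \tag{6.2}$$

Let $\rho=(a_1\cdots a_n)^{1/n}$, and give $x_i$ a weight $\omega_i>0$ with $a_i\omega_i=\rho\omega_{i+1}$. Let $\epsilon$ be the least difference, over $i$, between the weighted order of $\Phi_i$ and $\rho\omega_i$. The last term in (6.2) has weighted order at least $\rho\omega_{i+1}+(\rho-1)\omega_i+\epsilon$. This forces $\epsilon\ge0$, so the part of least weight in $\Phi_{i+1}$ is $(a_i-1)x_i^{a_i}$.

By induction, the $i$-th component of $\Phi^k$ has weighted order $\rho^k\omega_i$. Theorem 3.1(iii) shows that every component has the law $(\rho,0)$. If one exponent is three and the others are two, then $\rho=(3\cdot2^{n-1})^{1/n}$, which has degree $n$ by Eisenstein's criterion.

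When all exponents equal two, (6.1) is the system of [10]. For $n=2$,

$$\Phi(x)=\frac{(x_2^2-2x_1^2x_2,\ x_1^2-2x_1x_2^2)}{1-4x_1x_2}.$$

Put $L_i=-\log|x_i|$. While $L_2/L_1$ stays in a compact subset of $(\frac12,2)$, one step sends $(L_1,L_2)$ to $(2L_2,2L_1)+O(1)$. Start with large $L_1$ and with $L_2/L_1$ close to $3/2$. The relative errors are summable, so this ratio alternates between values close to $3/2$ and $2/3$. The digits in each component are then multiplied alternately by about $3$ and about $4/3$. Neither component converges Q-quadratically, on an open set of starting points.

## 7. Conclusion

For a real-analytic system with a non-singular root, every component of Newton's iterates either terminates or gains digits according to a law $k^d\rho^k$, in the sense of Theorem 3.1. There are at most $n$ laws. The orders are weak Perron numbers whose degrees sum to at most $n$, and a repeated order produces successive powers of $k$, much as in a Jordan block. The multi-step behaviour observed on one example in [10] thus has a counterpart for every such system: at each late iteration it holds outside a small set of starting points. Whether a fixed delay suffices along almost every entire orbit remains open.

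## Appendix

We verify the rates stated in Example 1.1.

**Theorem A.1.** *For system (1.3), if $x^0$ is sufficiently small and has no zero component, then $-\log|x_i^k|=\Theta(k^{i-1}2^k)$ for each $i$.*

*Proof.* The Newton equations are triangular and give

$$\Phi_1=\frac{x_1^2}{1+2x_1},\qquad\Phi_i=\frac{x_i^2(2x_{i-1}-\Phi_{i-1})}{1+2x_{i-1}x_i}\quad(i\ge2).$$

As $\Phi_{i-1}$ is divisible by $x_{i-1}^2$, we have $\Phi_i=x_{i-1}x_i^2(2+O(\|x\|))$ for $i\ge2$. So no component becomes zero, and $L_{i,k}=-\log|x_i^k|$ satisfies

$$L_{1,k+1}=2L_{1,k}+O(1),\qquad L_{i,k+1}=2L_{i,k}+L_{i-1,k}+O(1).$$

For small $x^0$, the sequence $2^{-k}L_{1,k}$ has a positive limit. If $L_{i-1,k}=\Theta(k^{i-2}2^k)$, then the increments of $2^{-k}L_{i,k}$ are $\Theta(k^{i-2})$. Summing them completes the induction on $i$. ∎
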